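# A Sharp Rate–Basin Trade-off on SL(3) for Constant-Gain Intensity-Based Homography Observers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how large an initial error the intensity-based homography observer of Bouazza, van Goor, Mahony and Hamel is guaranteed to remove. The velocity is known, the images are noise-free, and the cost is integrated over the sphere or over a fixed Lipschitz window that stays in view. Let $\lambda$ be a small lower bound on the eigenvalues of the photometric Hessian, and let $\kappa$ bound the ratio of the fastest to the slowest linearised rate. For images in the unit ball of $W^{2,2}$, the best worst-case basin radius of a constant positive definite gain has order $\min\{\lambda^{1/2},\kappa^{1/2}\lambda^{3/4}\}$. In particular, replacing the scalar gain by the inverse Hessian reduces the worst-case radius from order $\lambda^{1/2}$ to order $\lambda^{3/4}$. The obstruction holds even for smooth images that determine the homography uniquely, and Levenberg–Marquardt damping attains the bound. Sharp exponents are obtained for every integer Sobolev order $s\ge2$. A time-varying Riccati gain escapes the trade-off: it attains radius of order $\lambda^{1/2}$ with bounded linearised rates and a settling time logarithmic in $1/\lambda$.

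## 1 Introduction

Direct methods estimate image motion by comparing intensities. Their usefulness depends on how fast they remove a small error and on how large an error they can remove at all. Weakly textured images make the first task slow, and the usual remedy is to multiply the gradient by an inverse Hessian computed once from the reference image [4].

Bouazza et al. [1, 2] brought direct alignment into the theory of observers on $\mathbf{SL}(3)$ [3]. They prove in [1] that the photometric gradient observer is locally exponentially stable when the Hessian is positive definite. They also show that the inverse Hessian gain makes all eight linearised rates equal. Both gains are certified on the same sub-level set of the cost. Its size is not estimated, and the analysis does not show whether the better rates have a price.

For translations, convergence regions were studied by Lefébure and Cohen [5] and by Vural and Frossard [6], with emphasis on smoothing. Amberg, Blake and Vetter [7] compared the convergence ranges of several compositional alignment schemes experimentally. More recently, Abdul Hafez [8] certified sub-level regions of attraction for a feature-based visual servoing law. In general least-squares problems, undamped Gauss–Newton steps are known to make large excursions along poorly determined directions [9]. To our knowledge, matching bounds that relate the basin of a photometric observer to its gain have not been given.

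This paper contributes the following, for exact measurements and a fixed window that stays in view.

1. We construct smooth images on which every constant gain with rate ratio at most $\kappa$ leads to a false minimum from some initial errors of size $O(\min\{\ell,\sqrt{\kappa\lambda\ell}\})$. Here $\ell$ is a small texture length, defined in Section 2, and $\lambda\le\ell^2$. The gain may be chosen with full knowledge of the image.
2. We prove that a damped inverse Hessian attains this order on every image in the corresponding class. For the unit ball of $W^{s,2}$, the sharp answer is given by $\ell=\lambda^{1/(2s-2)}$.
3. We exhibit a bounded family of smooth images on which the scalar gain keeps a basin of fixed radius, while the basin radius of the inverse Hessian gain tends to zero.
4. We show that a Riccati gain attains radius of order $\ell$, the best worst-case order for any observer, with a settling time logarithmic in $1/\lambda$.

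Several ingredients are classical. The damping is that of Levenberg and Marquardt [10]. Decreasing it over time is standard in iterative regularisation [11], where hypotheses similar to our texture condition appear as tangential cone conditions [12]. The Riccati equation is that of least squares with forgetting [13]. The drift along a near-symmetry used in our construction is related to geometric phase [14].

Section 2 fixes the model. Section 3 constructs the images that limit constant gains, and Section 4 proves the matching convergence theorem. Section 5 combines the two, and Section 6 concludes.

## 2 Preliminary material

### 2.1 Notation

The Lie algebra $\mathfrak g=\mathfrak{sl}(3)$ carries the Frobenius inner product, with norm $|\cdot|$ and identity operator $\mathrm{Id}$. The *window* $\mathcal X$ is either $\mathbb S^2$ or a non-empty open subset with Lipschitz boundary. Its open $\ell$-neighbourhood is $\mathcal X_\ell$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal X)$. Sobolev norms are taken over the whole sphere.

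We write $a\lesssim b$ or $a=O(b)$ for bounds whose constant depends only on $\mathcal X$, and on the integer $s$ where one is present. The notation $a\asymp b$ means $a\lesssim b\lesssim a$.

For $A\in\mathbf{SL}(3)$, $b\in\mathfrak g$ and a function $h$ on $\mathbb S^2$, set

$$h_A(x)=h\Big(\frac{Ax}{|Ax|}\Big),\qquad V_b(x)=(I_3-xx^\top)bx,\qquad D_bh=\nabla h^\top V_b=\frac{d}{dt}\Big|_{t=0}h_{\exp(tb)}.$$

Direct calculation gives

$$(h_A)_B=h_{AB},\qquad D_bD_a-D_aD_b=D_{[a,b]},\qquad \operatorname{div}V_b=-3x^\top bx. \tag{1}$$

### 2.2 The photometric observer

Let $f\in W^{2,2}(\mathbb S^2)$ be the reference image. The homography satisfies $\dot H=HU$, and the current image is $f_H$. The observer of [1] is $\dot{\hat H}=\hat HU+\Delta\hat H$. We use the error $A=H\hat H^{-1}$, the inverse of the error in [1], so that the warped image is $f_A$.

**Assumption 1.** The velocity $U$ is known, and the warped image $f_A$ is available without noise on all of $\mathcal X$.

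When $\mathcal X=\mathbb S^2$, or when $f$ is supported in $\mathcal X$, this is exactly the model of [1]. Otherwise the window is treated as a template inside a larger image, whereas [1] pads the image by zero. The images constructed in Section 3 are supported in $\mathcal X$, so they apply under both conventions.

Define the residual, the cost and its gradient by

$$r=f_A-f,\qquad \mathcal C(A)=\tfrac12\|r\|^2,\qquad \langle M(A),b\rangle=\langle r,D_bf_A\rangle\quad(b\in\mathfrak g).$$

A *gain* is a symmetric positive definite operator $K$ on $\mathfrak g$. The correction of [1] yields

$$\dot A=-A\Delta,\qquad \Delta=KM(A),\qquad \dot{\mathcal C}=-\langle M,KM\rangle. \tag{2}$$

The map $A\mapsto f_A$ is locally Lipschitz into $W^{1,2}$, so solutions are unique. The Hessian $Q$ of the cost at $I_3$ is given by $\langle b,Qb\rangle=\|D_bf\|^2$. The two principal gains of [1] are multiples of $\mathrm{Id}$ and of $Q^{-1}$.

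### 2.3 Basin radius, stiffness and image classes

**Definition 1.** The *basin radius* $R(f,K)$ is the supremum of those $\rho\le1$ for which every solution of (2) with $A(0)=\exp\varepsilon$, $|\varepsilon|<\rho$, converges to $I_3$. For $Q\succ0$, the *stiffness* of a constant gain is $\lambda_{\max}(KQ)/\lambda_{\min}(KQ)$.

Multiplying a constant gain by a positive scalar rescales time and changes neither quantity. The linearised dynamics are $\dot\varepsilon=-KQ\varepsilon$. If the fastest rate is held at one, as an explicit integration step of fixed size essentially requires, the stiffness is the slowest time constant. The gain $Q^{-1}$ has stiffness one.

**Definition 2.** For $\lambda,\ell\in(0,1]$, the class $\mathcal F(\lambda,\ell)$ consists of the images $f:\mathbb S^2\to[0,1]$ with $\|f\|_{W^{2,2}}\le1$, $Q\succeq\lambda\,\mathrm{Id}$ and

$$\ell\,\|\nabla D_bf\|_{L^2(\mathcal X_\ell)}\le\|D_bf\|\qquad\text{for all }b\in\mathfrak g. \tag{3}$$

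For an integer $s\ge2$, the class $\mathcal S_s(\lambda)$ consists of the images $f:\mathbb S^2\to[0,1]$ with $\|f\|_{W^{s,2}}\le1$ and $Q\succeq\lambda\,\mathrm{Id}$.

We call $\ell$ the *texture length*. Every non-degenerate image has one, and smoothness bounds it from below.

**Lemma 1.** There is $c=c(\mathcal X,s)>0$ such that $\mathcal S_s(\lambda)\subset\mathcal F(\lambda,c\lambda^{1/(2s-2)})$.

*Proof.* For $0<\ell\le1$ and $h\in W^{s-1,2}$ we claim

$$\ell\|\nabla h\|_{L^2(\mathcal X_\ell)}\lesssim\|h\|+\ell^{s-1}\|h\|_{W^{s-1,2}}. \tag{4}$$

Only small $\ell$ needs proof. Take a maximal $\ell$-separated subset of $\mathcal X$. The discs $B$ of radius $2\ell$ about its points cover $\mathcal X_\ell$ with bounded overlap. Since the boundary is Lipschitz, each $B$ contains a disc $B'\subset\mathcal X$ of radius comparable to $\ell$.

In normal coordinates on $B$, approximate $h$ by a polynomial of degree at most $s-2$ using the Bramble–Hilbert lemma [15]. Equivalence of norms on such polynomials gives

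$$\ell\|\nabla h\|_{L^2(B)}\lesssim\|h\|_{L^2(B')}+\ell^{s-1}\|h\|_{W^{s-1,2}(B)}.$$

Squaring and summing proves (4).

Now take $h=D_bf$ and $\ell^{s-1}=\sqrt\lambda$. The last term of (4) is $O(\sqrt\lambda|b|)=O(\|h\|)$. Reducing $\ell$ by a constant factor gives (3). ∎

## 3 Limits of constant gains

The construction superposes a strong pattern with a continuous symmetry and a faint periodic pattern that breaks it. The symmetry does not preserve area. As a result, the strong pattern produces a gradient component along the symmetry that is quadratic in the error. A gain large enough to exploit the faint pattern amplifies this component and drives the estimate through a full period.

Throughout this section, $s\ge2$ is fixed and

$$0<\ell\le\ell_0,\qquad 0<\lambda\le\ell^{2s-2}, \tag{5}$$

where $\ell_0=\ell_0(\mathcal X,s)$ is sufficiently small.

### 3.1 Generation of nearly degenerate images

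After a rotation, assume $e_3\in\mathcal X$. Parametrise the upper hemisphere by $x=(2y_1,y_2,1)/|(2y_1,y_2,1)|$, and let $\theta$ be the polar angle of $y\in\mathbb R^2$. Put

$$Z=\omega^{-1}\big(\tfrac12e_2e_1^\top-2e_1e_2^\top\big),\qquad \omega=\tfrac{\sqrt{17}}2,\qquad G_\phi=\exp(\omega\phi Z).$$

Then $|Z|=1$, and $G_\phi$ rotates $y$ through the angle $\phi$. By (1),

$$\operatorname{div}V_Z=\frac{9y_1y_2}{\omega(1+4y_1^2+y_2^2)}. \tag{6}$$

Let $\mathfrak m=Z^\perp\subset\mathfrak g$, and decompose $b=b_zZ+b_{\mathfrak m}$.

Fix $d>0$ with $\{|y|\le5d\}\subset\mathcal X$. Fix smooth, non-negative, non-zero functions $F$ and $\chi$ with compact supports in $(d,2d)$ and $(3d,4d)$ respectively. For an integer $N$ and $0<\eta\le N^{-2}$, define

$$f_0=F(|y|),\qquad g=\chi(|y|)(1+\cos N\theta),\qquad f_*=f_0+\eta g,$$

all extended by zero to the sphere. Scale $F$ so that $f_0\le\frac14$ and $\|f_0\|_{W^{s,2}}\le\frac14$. The image $f_0$ is invariant under every $G_\phi$, and $f_*$ is invariant under $\Gamma=G_{2\pi/N}$. Denote their Hessians by $Q_0$ and $Q_*$.

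**Lemma 2.** The kernel of $Q_0$ is $\mathbb RZ$. Under (5), one can choose $N\asymp1/\ell$ and $\eta\asymp\sqrt\lambda/N$, with $\eta\le N^{-2}$, so that $f_*\in\mathcal F(2\lambda,2\ell)$, $f_*\le\frac12$, $\|f_*\|_{W^{s,2}}\le\frac12$ and

$$\langle b,Q_*b\rangle\asymp\lambda b_z^2+|b_{\mathfrak m}|^2. \tag{7}$$

*Proof.* In the coordinates $y$, the field $V_b$ has the form $t+By-(p^\top y)y$, and $b\mapsto(t,B,p)$ is a linear bijection. If $D_bf_0=0$, this field is tangent to the circles of an open annulus. Hence the polynomial $t^\top y+y^\top By-(p^\top y)|y|^2$ vanishes identically. This forces $t=p=0$ and $B^\top=-B$, so $b\in\mathbb RZ$.

The supports of $f_0$ and $g$ are disjoint, so

$$\|D_bf_*\|^2=\|D_{b_{\mathfrak m}}f_0\|^2+\eta^2\|b_zD_Zg+D_{b_{\mathfrak m}}g\|^2.$$

Here $\|D_Zg\|\asymp N$, $\|D_{b_{\mathfrak m}}g\|\lesssim N|b_{\mathfrak m}|$ and $\eta N\le1$. The first term controls $|b_{\mathfrak m}|^2$, and the triangle inequality then gives

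$$\|D_bf_*\|^2\asymp\eta^2N^2b_z^2+|b_{\mathfrak m}|^2.$$

Moreover,

$$\|\nabla D_bf_*\|_{L^2(\mathbb S^2)}\lesssim|b_{\mathfrak m}|+\eta N^2|b|\lesssim N\|D_bf_*\|,\qquad \|\eta g\|_{W^{s,2}}\lesssim\eta N^s.$$

Take $\eta=C_1\sqrt\lambda/N$ and $N=\lfloor c_1/\ell\rfloor$. By (5), $\eta N^s\le C_1c_1^{s-1}$. Choosing first $C_1$ large, then $c_1$ small, and finally $\ell_0$ small gives all the claims. ∎

From now on $N$ and $\eta$ are chosen in this way. Decreasing $\ell_0$ makes $N$ as large as needed.

For a sufficiently small constant $a_*>0$, the formula

$$A=G_\phi\exp a,\qquad \phi\in\mathbb R/2\pi\mathbb Z,\quad a\in\mathfrak m,\quad|a|<a_*,$$

gives coordinates on a tube $\mathcal T$ about the compact subgroup $\{G_\phi\}$.

**Lemma 3.** For the image $f_*$, the following hold on $\mathcal T$.

(i) The cost satisfies $|a|^2\lesssim\mathcal C\lesssim|a|^2+\eta^2$.

(ii) There is a fixed quadratic form $S$ on $\mathfrak m$, positive at some vector, such that

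$$M_z=S(a)+O(|a|^3+\lambda/N),\qquad M_{\mathfrak m}=Q_0a+O(|a|^2+\lambda/N). \tag{8}$$

(iii) The critical points of $\mathcal C$ are the $N$ minima $\Gamma^j$ and $N$ saddles. All are non-degenerate.

*Proof.* Write $\psi=N\phi$ and $g^\psi=\chi(|y|)(1+\cos(N\theta+\psi))$. The residual is $r_0+r_1$, where

$$r_0=(f_0)_{\exp a}-f_0,\qquad r_1=\eta\big((g^\psi)_{\exp a}-g\big).$$

For small $a_*$, the two patterns and their warps stay in two disjoint annuli. Both $\mathcal C$ and $M$ therefore split into two contributions.

The faint pattern contributes $O(\eta^2)$ to $\mathcal C$ and $O(\eta^2N)=O(\lambda/N)$ to $M$. For the strong pattern, $r_0=D_af_0+O(|a|^2)$ in $C^1$. Since $Q_0$ is positive definite on $\mathfrak m$, this proves (i) and the second formula in (8).

Since $D_Zf_0=0$, the strong pattern contributes

$$\langle r_0,D_Zr_0\rangle=-\tfrac12\int r_0^2\operatorname{div}V_Z$$

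to $M_z$. This gives the first formula in (8), with $S(a)=-\frac12\int(D_af_0)^2\operatorname{div}V_Z$.

The element $a^\circ=2e_1e_3^\top-e_2e_3^\top\in\mathfrak m$ translates $y$ in the direction $(1,-1)$. Thus $D_{a^\circ}f_0=F'(|y|)(y_1-y_2)/|y|$. The spherical area element $dV$ is even in $y_1$, so (6) gives

$$S(a^\circ)=\frac9\omega\int\frac{F'(|y|)^2\,y_1^2y_2^2}{|y|^2(1+4y_1^2+y_2^2)}\,dV>0.$$

For (iii), formula (8) shows that a critical point has $|a|\lesssim\eta^2N\le\eta/N$. It therefore suffices to consider $a=\eta\alpha$ with $|\alpha|\le1$. Each $\alpha$-derivative of $(g^\psi)_{\exp(\eta\alpha)}$ brings a factor $O(\eta N)=O(1/N)$, and each $\psi$-derivative brings a factor $O(1)$. Also,

$$\|g^\psi-g\|^2=(1-\cos\psi)\int\chi^2\big(1-\cos(2N\theta+\psi)\big)\,dV.$$

Integrating the oscillatory term by parts in $\theta$, we obtain

$$\eta^{-2}\mathcal C=\tfrac12\langle\alpha,Q_0\alpha\rangle+\tfrac12(1-\cos\psi)\int\chi^2\,dV+O(1/N) \tag{9}$$

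in $C^2$, as functions of $(\psi,\alpha)$ that are $2\pi$-periodic in $\psi$.

The main term has exactly two critical points per period: a non-degenerate minimum and a non-degenerate saddle. For large $N$, so does $\mathcal C$. The minima are the points $\Gamma^j$, because the cost vanishes there. ∎

### 3.2 Slipping by one period

**Proposition 1.** Assume (5), and let $K$ be any constant gain of stiffness at most $\kappa$ for $f_*$. There is an initial error $A(0)=\exp\varepsilon$ with

$$|\varepsilon|\lesssim\min\{\ell,\sqrt{\kappa\lambda\ell}\}$$

from which (2) converges to some $\Gamma^j\ne I_3$.

*Proof.* Rescale time so that $\kappa^{-1}Q_*^{-1}\preceq K\preceq Q_*^{-1}$. In the splitting $\mathbb RZ\oplus\mathfrak m$, write

$$K=\begin{pmatrix}m&v^\top\\ v&K'\end{pmatrix}.$$

By (7),

$$(\kappa\lambda)^{-1}\lesssim m\lesssim\lambda^{-1},\qquad \|K'\|\lesssim1. \tag{10}$$

We will choose a small constant $\zeta$, then a large constant $L$, and then $\ell_0$ so small that $N\ge L$. The implied constants in (11)–(14) do not depend on $\zeta$ or $L$.

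If $m<LN$, then $\kappa\lambda\gtrsim\ell/L$. In this case the equilibrium $A(0)=\Gamma$, for which $|\varepsilon|=2\pi\omega/N$, satisfies the claim.

Suppose that $m\ge LN$, and set $\rho^2=L/(Nm)$. Then

$$\rho\le1/N,\qquad L\lambda/N\lesssim\rho^2\lesssim L\kappa\lambda/N. \tag{11}$$

*Choice of direction.* Let $\Omega$ be the set of unit vectors of $\mathfrak m$ at which $S$ exceeds half its maximum over the unit sphere. This set is non-empty, relatively open and symmetric. Hence $v\mapsto\sup_{e\in\Omega}\langle v,Q_0e\rangle$ is a norm on $\mathfrak m$. We can therefore choose a unit vector $e$ with

$$S(e)\ge c_2,\qquad\langle v,Q_0e\rangle\ge c_2|v|,$$

where $c_2>0$ does not depend on $K$. This choice prevents the off-diagonal part of the gain from cancelling the drift.

*The drift.* Start at $(\phi,a)=(0,\rho e)$. As long as $|a-\rho e|\le\zeta\rho$, equations (8) and (11) give

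$$M_z=\rho^2\big(S(e)+O(\zeta+1/L)\big),\qquad M_{\mathfrak m}=\rho\big(Q_0e+O(\zeta+1/L)\big).$$

For small $\zeta$ and large $L$, it follows that

$$\Delta_z\ge\tfrac{c_2}2\big(L/N+|v|\rho\big),\qquad |\Delta_{\mathfrak m}|\lesssim|v|\rho^2+\rho\lesssim\frac{\rho N}L\,\Delta_z. \tag{12}$$

In the tube coordinates, $A^{-1}\dot A=\omega\dot\phi Z+\dot a+O\big(|a|(|\dot\phi|+|\dot a|)\big)$. Thus

$$\omega\dot\phi=-\Delta_z+O(\rho|\Delta|),\qquad \dot a=-\Delta_{\mathfrak m}+O(\rho|\Delta|). \tag{13}$$

Since $\rho\le\rho N/L\le1/L$, we conclude that

$$-\dot\phi\gtrsim L/N,\qquad|\dot a|\lesssim\frac{\rho N}{L}|\dot\phi|. \tag{14}$$

While $\phi$ decreases by $2\pi/N$, the coordinate $a$ therefore moves by $O(\rho/L)$. This is less than $\zeta\rho/2$ for large $L$, so the estimates stay valid. At some finite time $t_1$ we thus have

$$A(t_1)=\Gamma^{-1}\exp a_1,\qquad|a_1|<2\rho.$$

*The limit.* Let $\Phi_t$ be the flow of (2). Since $(f_*)_{\Gamma A}=(f_*)_A$, it satisfies $\Phi_t(\Gamma A)=\Gamma\Phi_t(A)$. For all $A$ near $\exp(\rho e)$, both $A$ and $A'=\Gamma\Phi_{t_1}(A)$ lie in $\exp\{|\varepsilon|<2\rho\}$.

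By Lemma 3(i) and monotonicity of the cost, their trajectories stay in a compact subset of $\mathcal T$. System (2) is a smooth gradient flow for the left-invariant metric defined by $K^{-1}$. By Lemma 3(iii) and the stable manifold theorem, almost every such $A$ converges to a minimum $\Gamma^j$. Then $A'$ converges to $\Gamma^{j+1}$. At least one of these two limits differs from $I_3$, and (11) gives the required bound on $2\rho$. ∎

### 3.3 Images with a unique solution

The wrong limit in Proposition 1 reproduces the reference image exactly. The failure does not depend on this ambiguity.

**Theorem 1.** For every window $\mathcal X$ and integer $s\ge2$ there are $\ell_0,C>0$ with the following property. Let $0<\ell\le\ell_0$, $0<\lambda\le\ell^{2s-2}$ and $\kappa\ge1$. Then there is a smooth image $f\in\mathcal F(\lambda,\ell)\cap\mathcal S_s(\lambda)$, supported in $\mathcal X$, such that:

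(i) $\lambda_{\min}(Q)\le C\lambda$, and the cost vanishes only at $I_3$;

(ii) for every constant gain of stiffness at most $\kappa$, there is a non-empty open set of initial errors $\exp\varepsilon$ with

$$|\varepsilon|\le C\min\{\ell,\sqrt{\kappa\lambda\ell}\}$$

from which (2) converges to a strict local minimum of positive cost.

*Proof.* Let $\xi_1,\dots,\xi_4$ be the points with $y=(\pm d/2,0)$ and $y=(0,\pm d/2)$. No three are collinear. Choose smooth bumps $h_i\ge0$ with disjoint supports in $\{|y|<d\}$, such that $h_i(\xi_i)=1$ and $\xi_i$ is the only critical point of $h_i$ in $\{h_i>0\}$. Put

$$f=f_*+\sum_{i=1}^4\tau_ih_i,$$

where the $\tau_i>0$ are distinct regular values of $f_*$. By Sard's theorem they can be taken arbitrarily small.

The point $\xi_i$ is the only critical point of $f$ with value $\tau_i$. If $f_A=f$ on $\mathcal X$, then $A$ fixes all four directions $\xi_i$. Hence $A$ is scalar, and so $A=I_3$. For small $\tau$, Lemma 2 gives the class memberships and $\frac12Q_*\preceq Q\preceq2Q_*$. This proves (i).

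After rescaling, every gain of stiffness at most $\kappa$ for $f$ belongs to the compact set

$$\mathcal K=\{K:(4\kappa)^{-1}Q_*^{-1}\preceq K\preceq Q_*^{-1}\}.$$

For small $\tau$, each $\Gamma^j\neq I_3$ persists as a non-degenerate local minimum. It is the only critical point in a fixed small ball about $\Gamma^j$ that excludes $I_3$. On a smaller fixed neighbourhood $\mathcal U_j$, the cost is lower than on the boundary of this ball. Thus, for every gain, trajectories that enter $\mathcal U_j$ converge to this minimum. Its cost is positive by (i).

For each $K_0\in\mathcal K$, Proposition 1 gives a trajectory with $\tau=0$ that enters some $\mathcal U_j$ in finite time. By continuous dependence, the same holds for nearby initial errors, for gains near $K_0$, and for all sufficiently small $\tau$. A finite cover of $\mathcal K$ gives one $\tau$ that works for all gains. ∎

## 4 Convergence with damped gains

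Let $f\in\mathcal F(\lambda,\ell)$. Use coordinates in an orthonormal eigenbasis $B_1,\dots,B_8$ of $Q$, with eigenvalues $\sigma_j^2\ge\lambda$. Write $D_j=D_{B_j}$ and $p_j=\min\{1,\sigma_j/\ell\}$. Definition 2 gives

$$\sigma_j\lesssim p_j,\qquad\|\nabla D_jf\|_{L^2(\mathcal X_\ell)}\lesssim p_j.$$

Introduce the norms

$$|b|_Q^2=\sum_j\sigma_j^2b_j^2,\qquad n(b)^2=\sum_j\sigma_jp_jb_j^2.$$

Since $\ell p_j\le\sigma_j$, they satisfy

$$|b|_Q\lesssim n(b)\lesssim|b|,\qquad \sqrt\ell\sum_jp_j|b_j|\lesssim n(b)\le|b|_Q/\sqrt\ell. \tag{15}$$

**Lemma 4.** If $A=\exp\varepsilon$ with $|\varepsilon|<\ell$, then

$$\|r-D_\varepsilon f\|\lesssim\frac{|\varepsilon|\,n(\varepsilon)}{\sqrt\ell},\qquad |M_i-\sigma_i^2\varepsilon_i|\lesssim\sigma_i\frac{|\varepsilon|\,n(\varepsilon)}{\sqrt\ell}+n(\varepsilon)^2. \tag{16}$$

Moreover, for all $a,b\in\mathfrak g$,

$$n([a,b])\lesssim\big(|a|\,n(b)+|b|\,n(a)\big)/\ell. \tag{17}$$

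*Proof.* Write $r=\sum_j\varepsilon_jr_j$ with $r_j=\int_0^1(D_jf)_{\exp(t\varepsilon)}\,dt$. For $0\le t\le1$, the warp $\exp(t\varepsilon)$ is uniformly bi-Lipschitz and maps $\mathcal X$ into $\mathcal X_\ell$. Hence

$$\|\nabla r_j\|\lesssim p_j,\qquad\|r_j-D_jf\|\lesssim|\varepsilon|p_j,\qquad\|r_j\|\lesssim\sigma_j. \tag{18}$$

Together with (15), this gives the first estimate in (16).

Next,

$$M_i-\sigma_i^2\varepsilon_i=\langle r-D_\varepsilon f,D_if\rangle+\tfrac12\int_{\mathcal X}D_i(r^2).$$

The first term is at most $\sigma_i\|r-D_\varepsilon f\|$ in absolute value. By the divergence theorem, the second is $O(\|r\|^2+\|r\|^2_{L^2(\partial\mathcal X)})$. On a Lipschitz domain the trace inequality

$$\|h\|^2_{L^2(\partial\mathcal X)}\lesssim\|h\|\,(\|h\|+\|\nabla h\|)$$

holds [15, Theorem 1.6.6]. With (18) it gives $\|r_j\|^2+\|r_j\|^2_{L^2(\partial\mathcal X)}\lesssim\sigma_jp_j$. The second term is therefore $O(n(\varepsilon)^2)$.

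Finally, (1) gives

$$|[a,b]|_Q\lesssim|a|\sum_jp_j|b_j|+|b|\sum_jp_j|a_j|,$$

and (17) follows from (15). ∎

The next theorem treats constant and time-varying damping together.

**Theorem 2.** There is $c_0=c_0(\mathcal X)>0$ with the following property. Let $f\in\mathcal F(\lambda,\ell)$, and let $\nu:[0,\infty)\to[\lambda,\infty)$ be $C^1$ with $-c_0\nu\le\dot\nu\le0$. Let $K(t)$ be continuous and diagonal in the basis $(B_j)$, with entries satisfying

$$1\le k_j(t)\big(\sigma_j^2+\nu(t)\big)\le2. \tag{19}$$

If $A(0)=\exp\varepsilon(0)$ and $|\varepsilon(0)|\le c_0\min\{\ell,\sqrt{\nu(0)\ell}\}$, then the solution $A(t)=\exp\varepsilon(t)$ of (2) converges to $I_3$, and

$$\tfrac12\sqrt\lambda\,|\varepsilon(t)|\le\|r(t)\|\le\|r(0)\|\exp\Big(-c_0\int_0^t\frac{\lambda}{\nu}\Big). \tag{20}$$

*Proof.* Assume $\varepsilon(0)\ne0$. Define the time-dependent Euclidean norm

$$|b|_*^2=\frac{|b|^2}{\ell^2}+\frac{n(b)^2}{\nu\ell}=\sum_jw_j^2b_j^2,$$

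and set

$$\mu_j=k_j\sigma_j^2\asymp\min\{1,\sigma_j^2/\nu\},\qquad \mathcal L=|\varepsilon|_*^2,\qquad\mathcal D=\sum_j\mu_jw_j^2\varepsilon_j^2\le2\mathcal L.$$

We choose a small constant $\delta$ and then $c_0$ much smaller than $\delta$. By (15), $\mathcal L(0)\lesssim c_0^2$. Let $[0,T)$ be the maximal interval on which $\mathcal L<\delta^2$. On this interval $|\varepsilon|<\delta\ell$.

*Step 1: a differential inequality.* The quantity $\sigma_jp_j/(\nu\ell)$ is at most $w_j^2$, and also at most $(\sigma_j^2/\nu)w_j^2$. Therefore

$$n(\varepsilon)^2\lesssim\nu\ell\,\mathcal D. \tag{21}$$

Also $w_j^2\le(\nu+\sigma_j^2)/(\nu\ell^2)\le2/(k_j\nu\ell^2)$ and $k_j\le2/\nu$. These give

$$w_jk_j\sigma_j\lesssim\frac{\sqrt{\mu_j/\nu}}{\ell},\qquad w_jk_j\lesssim\frac1{\nu\ell}.$$

Inserting these bounds and (21) into (16), we obtain

$$w_j|\Delta_j-\mu_j\varepsilon_j|\lesssim\delta\sqrt{\mu_j\mathcal D}+\mathcal D.$$

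Consequently,

$$\langle\varepsilon,\Delta\rangle_*\ge(1-O(\delta))\mathcal D,\qquad|\Delta|_*\lesssim\sqrt{\mathcal D}. \tag{22}$$

In exponential coordinates, (2) reads

$$\dot\varepsilon=-\frac{\operatorname{ad}_\varepsilon}{1-e^{-\operatorname{ad}_\varepsilon}}\Delta=:-\Delta+\beta.$$

Estimate (17) implies $|[a,b]|_*\lesssim|a|_*|b|_*$. Expanding the power series therefore gives $|\beta|_*\lesssim\delta\sqrt{\mathcal D}$, as well as $|\beta|\lesssim|\varepsilon||\Delta|$. Using (21),

$$|\langle\varepsilon,\beta\rangle_*|\le\frac{|\varepsilon||\beta|}{\ell^2}+\frac{n(\varepsilon)n(\beta)}{\nu\ell}\lesssim\mathcal L|\Delta|+\delta\mathcal D.$$

The variation of $\nu$ adds $O(c_0\mathcal D)$ to $\dot{\mathcal L}$, again by (21). With (22), we conclude that

$$\dot{\mathcal L}\le-\mathcal D+O(|\Delta|)\,\mathcal L. \tag{23}$$

The dissipation $\mathcal D$ can be much smaller than $\mathcal L$. We therefore control the last term by bounding $\int|\Delta|\,dt$.

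*Step 2: decay of the residual.* Put $q=\|r\|$. By (15) and (16), $\|r-D_\varepsilon f\|\lesssim\delta|\varepsilon|_Q$, so

$$\tfrac12|\varepsilon|_Q\le q\le2|\varepsilon|_Q. \tag{24}$$

Let $j=j(t)$ be the least index that maximises $\sigma_j|\varepsilon_j|$. Then

$$q\asymp\sigma_j|\varepsilon_j|\le\delta\ell\sigma_j. \tag{25}$$

For this index, the error in the second estimate of (16) is $O(\delta\sigma_jq+q^2/\ell)=O(\delta\sigma_jq)$. Hence $|M_j|\gtrsim\sigma_jq$.

Let $W=\langle M,KM\rangle^{1/2}$. We have $W\gtrsim\sqrt{\mu_j}\,q$, $-q\dot q=W^2$ and $|\Delta|\le\sqrt{2/\nu}\,W$. It follows that

$$-\dot q\gtrsim\mu_jq,\qquad|\Delta|\lesssim\frac{-\dot q}{\sqrt{\nu\mu_j}}\lesssim(-\dot q)\big(\sigma_j^{-1}+u\big),\qquad u:=\nu^{-1/2}. \tag{26}$$

*Step 3: the length of the trajectory.* Let $T_i=\{t<T:j(t)=i\}$. The function $q$ is non-increasing, and it is $O(\delta\ell\sigma_i)$ on $T_i$ by (25). Thus

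$$\int_{T_i}(-\dot q)\,\sigma_i^{-1}\,dt\lesssim\delta\ell. \tag{27}$$

For $t<T$, integration by parts gives

$$J:=\int_0^t(-\dot q)u\le u(0)q(0)+\int_0^t\dot u\,q.$$

By (15) and (24), $u(0)q(0)\lesssim\delta\sqrt\ell$. We split the last integral according to the size of $\sigma_{j(t)}$.

At times when $\sigma_j^2\ge\nu$, we have $\mu_j\asymp1$. Since $0\le\dot u\le c_0u/2$, estimate (26) gives $\dot uq\le\frac12(-\dot q)u$ for small $c_0$. These times contribute at most $J/2$.

At the remaining times in $T_i$, we have $u<1/\sigma_i$ and $q\lesssim\delta\ell\sigma_i$. Since $u$ is non-decreasing, these times contribute $O(\delta\ell)$.

Hence $J\lesssim\delta$. Together with (26) and (27), this gives $\int_0^T|\Delta|\,dt\lesssim\delta$.

Grönwall's inequality applied to (23) now gives $\mathcal L\le e^{O(\delta)}\mathcal L(0)\le\delta^2/2$. Therefore $T=\infty$. Finally, (20) follows from (24), (26) and $\mu_j\ge\lambda/(2\nu)$. As $\nu$ is bounded, $\varepsilon(t)\to0$. ∎

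## 5 Results and discussion

For $\kappa\ge1$, define the damped gain and the Riccati gain

$$K_\kappa=\big(Q+(\kappa-1)\lambda\,\mathrm{Id}\big)^{-1},\qquad P(t)=\big(Q+e^{-c_0t}\,\mathrm{Id}\big)^{-1}.$$

The latter solves $\dot P=c_0(P-PQP)$. Its steady state is the inverse Hessian gain of [1].

**Theorem 3.** Under Assumption 1, let $\mathcal I$ be one of the following classes, with $\ell$ sufficiently small in terms of $\mathcal X$ and $s$:

- $\mathcal F(\lambda,\ell)$, with $\lambda\le\ell^2$;
- $\mathcal S_s(\lambda)$, with $\ell:=\lambda^{1/(2s-2)}$.

Then, uniformly in $\kappa\ge1$,

$$\inf_{f\in\mathcal I}\ \sup_{\substack{K\text{ constant}\\ \text{stiffness}\,\le\,\kappa}}R(f,K)\ \asymp\ \min\{\ell,\sqrt{\kappa\lambda\ell}\}.$$

For the individual gains, $\inf_{f\in\mathcal I}R(f,K)$ has the following orders.

| Gain | Class $\mathcal I$ | Special case $\mathcal S_2(\lambda)$ |
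|---|---|---|
| Scalar, $\mathrm{Id}$ | $\ell$ | $\lambda^{1/2}$ |
| Inverse Hessian, $Q^{-1}$ | $\sqrt{\lambda\ell}$ | $\lambda^{3/4}$ |
| Damped, $K_\kappa$ | $\min\{\ell,\sqrt{\kappa\lambda\ell}\}$ | $\min\{\lambda^{1/2},\kappa^{1/2}\lambda^{3/4}\}$ |
| Riccati, $P(t)$ | $\ell$ | $\lambda^{1/2}$ |

No observer using only the images and the velocity has a worst-case radius of larger order than $\ell$. For the Riccati gain, the eigenvalues of $P(t)Q$ lie in $(0,1)$, and

$$|\varepsilon(t)|\lesssim\lambda^{-3/2}e^{-c_0t}|\varepsilon(0)| \tag{28}$$

whenever $|\varepsilon(0)|$ is at most a sufficiently small constant multiple of $\ell$.

*Proof.* For the lower bounds, Lemma 1 reduces the second class to Theorem 2. Condition (19) holds in each of the following cases:

- $K=K_\kappa$ with $\nu=\kappa\lambda$;
- $K=\mathrm{Id}/\nu$ with $\nu=\max\{1,\|Q\|\}$;
- $K=P(t)$ with $\nu=\lambda+e^{-c_0t}$.

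The eigenvalues of $K_\kappa Q$ lie in $[1/\kappa,1]$, and $K_1=Q^{-1}$. This proves all the lower bounds. In the last case, the exponential factor in (20) equals $(1+\lambda)/(1+\lambda e^{c_0t})$, which gives (28).

Theorem 1, with $s=2$ for the first class, gives the upper bounds for gains of stiffness at most $\kappa$.

For an arbitrary observer, take the image $f_*\in\mathcal I$. The motions $H(t)$ and $\Gamma H(t)$, with $H(0)=\hat H(0)$, produce the same images and the same velocity. Their errors are $A(t)$ and $\Gamma A(t)$, which cannot both converge to $I_3$. The radius is therefore at most $2\pi\omega/N\lesssim\ell$. ∎

The loss caused by the inverse Hessian also occurs without fine texture.

**Corollary 1.** For every window there is a family of images $f_\lambda$, bounded in every $C^k$ norm as $\lambda\to0$, whose costs vanish only at $I_3$ and for which

$$\lambda_{\min}(Q)\asymp\lambda,\qquad R(f_\lambda,\mathrm{Id})\asymp1,\qquad R(f_\lambda,Q^{-1})\asymp\sqrt\lambda.$$

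*Proof.* Apply Theorem 1 with $s=2$, $\kappa=1$ and $\ell=\ell_0$, and use Theorem 2 for the lower bounds. The frequency $N$ is fixed and the amplitudes $\eta,\tau_i$ are bounded, so the family is bounded in every $C^k$. ∎

**Remark 1.** By Proposition 1, a constant gain that attains radius of order $\ell$ on $f_*$ has stiffness $\gtrsim\ell/\lambda$. With its fastest rate held at one, its slowest time constant is therefore $\gtrsim\lambda^{-1/2}$ in the $W^{2,2}$ case. By (28), the Riccati gain obeys the same rate cap and reduces the error by any fixed factor in time $O(\log(1/\lambda))$. This guarantee concerns errors present at $t=0$. To recover it after a later disturbance, the schedule has to be restarted.

**Remark 2.** Sub-level sets of the cost cannot give these radii. By (9), the saddles for $f_*$ have cost of order $\eta^2$. By Lemma 3(i), a sub-level set that excludes them contains no ball about $I_3$ of radius larger than $O(\eta)=O(\ell\sqrt\lambda)$. In the $W^{2,2}$ case this is $O(\lambda)$, which is smaller than every entry of the table.

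## 6 Conclusions

For the noise-free, continuous-time photometric observer with a fixed window in view, the best worst-case basin radius of a constant gain of stiffness at most $\kappa$ has order $\min\{\ell,\sqrt{\kappa\lambda\ell}\}$ on the image classes of Theorem 3. The scalar gain of [1] already has the optimal worst-case radius. The inverse Hessian gain equalises the rates and loses a factor of order $\sqrt{\lambda/\ell}$ in radius. Levenberg–Marquardt damping gives the best compromise among constant gains, up to constant factors, and a Riccati schedule removes the compromise at a logarithmic cost in time.

The trade-off applies to corrections formed from the exact gradient and a constant symmetric positive definite gain. State-dependent gains, measurement noise and the dependence of the constants on the field of view are not treated here.
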